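# How Fast Does Extreme-Bandit Tree Search Find the Best Leaf?

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCB-extreme rule of Huang et al. is used at every node of a search tree, but its guarantee concerns a single node with polynomial-like arms. We study the tree in which every node has such arms, and determine how long it takes to find the best of its $K^D$ leaves when the depth $D$ is fixed and $K\to\infty$. We compute the exponent of the recovery time of UCB-extreme. The best tuning needs $K^{D/2+o(1)}$ iterations, and violating the published condition on the bonus exponent raises this to $\exp(K^{\Omega(1)})$. Giving unvisited actions a finite score and rescaling the bonus reduces it to $K\,\mathrm{polylog}\,K$. We then find the optimal budget over all algorithms, including those that use mutation and crossover. For a tail exponent $1\le a<2$ it is asymptotic to
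$$\frac{K}{(D-1)!}\Bigl(\frac{\sin\pi(a-1)}{\pi(a-1)}\,\ln K\,\ln\ln K\Bigr)^{D-1},$$
and a fraction $\theta$ of this budget gives recovery probability $\theta+o(1)$. For $a>2$ the logarithms disappear.

## 1 Introduction

In symbolic regression, a search is judged by the best expression it finds. Huang et al. [1] therefore replace the sample mean in Monte Carlo Tree Search (MCTS) by the sample maximum. They prove a regret bound for the resulting **UCB-extreme** rule on arms with independent rewards and distribution functions
$$P(x;a,b)=1-(1-x/b)^a,\qquad 0\le x\le b,\quad a\ge1.\tag{1}$$
The rule has since been adopted for query optimization [2].

Inside a tree, however, an arm is itself a search, and its rewards improve as it is pulled. The quantity reported in the experiments of [1] is also different from regret: it is the **recovery rate**, the probability of finding the optimum within a budget. This suggests a question. *If the law (1) holds between every node and its children, how many evaluations does recovery take, for UCB-extreme and for the best possible algorithm?*

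Our **contributions** are:

- The exact exponent of the recovery time of UCB-extreme, and a proof that the condition on the bonus exponent in [1] is a sharp threshold (Theorem 1).
- A change to the selection score that makes the recovery time nearly linear in $K$ at every depth (Theorem 2).
- The optimal recovery rate over all algorithms, with its exact constant for $a<2$ and its order for $a>2$ (Theorems 3 and 4).

### 1.1 Related Work

**Extreme Bandits.** The problem goes back to [3, 4]. Indices that add a bonus to the observed maximum are analyzed in [1, 5], for a fixed number of arms with independent rewards.

**Two-level Search.** The case $D=2$ is related to bandits with a reservoir of arms [6]. Carpentier and Valko [7] found a change of regime at reservoir exponent 2 for simple regret. Hyperband [8] has a cost governed by the larger of a reservoir exponent and a convergence exponent, so a near-linear bound for $D=2$ is to be expected. Both works leave logarithmic gaps in the critical case where the two exponents coincide. In our tree every level is critical when $a<2$, and we determine the logarithmic factors and the constant at every depth. Li, Qian and Mou [9] prove a polynomial gain over independent sampling in a two-stage Gaussian model.

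**Search in Trees.** Work on random trees such as [10, 11] lets the algorithm observe internal edges, whereas here it observes only leaves. Coquelin and Munos [12] construct trees on which UCT is extremely slow. Our lower bounds hold on typical trees.

**Techniques.** A finite score for unvisited actions is the first-play urgency of Gelly and Wang [13]. The resulting search stays with an arm until it fails a test, as in [6]. We also borrow change of measure [14], iterated-logarithm lower bounds from disjoint stopping windows [15, 16], and the use of a pilot experiment before a main test [17]. The special role of $a=2$ in estimating an endpoint is classical [18].

## 2 Background

### 2.1 Polynomial-like Trees

Fix $a\ge1$ and $D\ge2$, and take the complete $K$-ary tree of depth $D$. The *height* of a node is its distance to the leaves. The root has value $1$. Given the value $b_v$ of a node, the values of its children are independent draws from $P(\cdot\,;a,b_v)$. Evaluating a leaf reveals its value, which is its reward. Internal values are hidden.

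Call $x_v=-\ln b_v$ the *loss* of $v$. For a child $u$ of $v$ we have $x_u=x_v+\xi_u$. The *increments* $\xi_u$ are independent, with distribution function and density
$$F(w)=(1-e^{-w})^a,\qquad f(w)\le aw^{a-1},\qquad f(w)\sim aw^{a-1}\ \text{ as }w\to0.$$
A uniformly random rollout from height $h$ therefore has tail exponent $ha$.

Throughout, $K\to\infty$, $L=\ln K$ and $\ell=\ln\ln K$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants may depend on $a$, $D$ and the fixed parameters of the algorithm.

### 2.2 Monte Carlo Tree Search

An iteration is a visit to the root, and a visit to a leaf evaluates it. The first visit to an internal node $v$ performs a uniformly random rollout. The next $K$ visits are passed to the children of $v$, one each, in a fixed order. Every later visit is passed to a child $u$ maximizing
$$\hat Q_u+2c\Bigl(\frac{\ln T_v}{T_u}\Bigr)^{\gamma_h}.\tag{2}$$
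Here $h$ is the height of $v$, the $T$'s count visits, and $\hat Q_u$ is the best reward obtained in visits to $u$.

This is the algorithm of [1] without random exploration and state-jumping, except that the exponent may depend on the height. Theorem 1 also holds with the forward propagation of [1], under which $\hat Q_u$ includes rollouts of ancestors that end below $u$. The *recovery time* $\tau$ is the first iteration that evaluates the best leaf.

## 3 Methodology and Results

### 3.1 Extreme Bandit Allocation in a Tree

Huang et al. require $1/\gamma$ to be at least the tail exponent of the best arm. Applied to rollouts from the children of each node, this reads
$$1/\gamma_h\ge(h-1)a,\qquad 2\le h\le D.\tag{3}$$

**Theorem 1 (Recovery Time of UCB-extreme).** *Fix $c>0$ and $\gamma_1,\dots,\gamma_D>0$.*

1. *If (3) holds, then $\ln\tau/\ln K\to\alpha_D$ in probability, where*
$$\alpha_1=1,\qquad \alpha_h=1+(1-a\gamma_h)\,\alpha_{h-1}.$$
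2. *If (3) fails for some $h$, then there is $\eta>0$ such that $\tau\ge\exp(K^\eta)$ w.h.p.*

The proof is in Appendix B. The recursion expresses a simple cost: for the optimal child to receive $m$ visits, about $Km^{-a\gamma_h}$ of its siblings must receive as many. The exponent is smallest when (3) holds with equality, and then $\alpha_D=D/2$. With one exponent $\gamma$ at all heights, $\alpha_D=(1-(1-a\gamma)^D)/(a\gamma)$. The best such choice gives $\alpha_D\sim(1-1/e)D$ for large $D$.

### 3.2 Finite Scores for Unvisited Actions

Rule (2) expands all $K$ children of a node before returning to any of them. During that time the node behaves like an arm of exponent $ha$, and its parent needs a wide bonus to keep visiting it. Expanding children one at a time avoids this.

**Theorem 2 (Nearly Linear Recovery).** *After the first visit to a node of height $h$, give its unvisited children the score $1$ and each visited child $u$ the score*
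$$\hat Q_u+\bigl(L^{5h}/T_u\bigr)^{1/a}.$$
*Select a child of highest score, breaking ties in favor of visited children. Then $\tau\le KL^{5D+3}$ w.h.p.*

The proof is in Appendix C.

### 3.3 Optimal Recovery Rate

Now allow any randomized algorithm that evaluates at most $T$ adaptively chosen leaves. This includes every form of state-jumping. Let $\mathrm{Rec}_K(T)$ be the supremum, over such algorithms, of the probability of evaluating the best leaf.

**Theorem 3 (Optimal Recovery for $a<2$).** *Let $1\le a<2$, and put*
$$\kappa=\frac{\pi(a-1)}{\sin\pi(a-1)},\qquad T^*=\frac{K}{(D-1)!}\Bigl(\frac{\ln K\,\ln\ln K}{\kappa}\Bigr)^{D-1},$$
*with $\kappa=1$ at $a=1$. For every $\theta>0$,*
$$\lim_{K\to\infty}\mathrm{Rec}_K(\theta T^*)=\min\{\theta,1\}.$$

The proof is in Appendix D, and it accounts for each factor. One child carries relative entropy about $\kappa x^a$ for distinguishing a parent of loss $x$ from a parent of loss $0$. The optimal node must survive tests at order $L$ scales, so rejecting a node of loss $x$ takes about $\ell/(\kappa x^a)$ children. Averaging over $x$ gives a factor $L$. Each child must in turn be resolved to precision $x$, and the nested integrals produce the factorial.

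**Theorem 4 (Optimal Recovery for $a>2$).** *Let $a>2$. Then*
$$\lim_{\theta\to\infty}\liminf_{K\to\infty}\mathrm{Rec}_K(\theta K)=1,\qquad\lim_{\theta\to0}\limsup_{K\to\infty}\mathrm{Rec}_K(\theta K)=0.$$

The proof is in Appendix E. The table compares the exponents of $K$ in the recovery time.

| Method | $D=2$ | $D=3$ | $D=4$ | $D=6$ |
|---|---|---|---|---|
| Independent rollouts | 2 | 3 | 4 | 6 |
| UCB-extreme, best single $\gamma$ | 1 | 1.75 | 2.41 | 3.69 |
| UCB-extreme, best $\gamma_h$ | 1 | 1.5 | 2 | 3 |
| Theorem 2, and the optimum | 1 | 1 | 1 | 1 |

## 4 Discussion and Limitation

When the polynomial-like assumption holds at every node, UCB-extreme at best takes the square root of the search space, although a nearly linear cost is attainable.

The model is an idealization. Its trees are wide, so a level corresponds more closely to choosing a subexpression than a single symbol. Its subtrees are independent, so it omits the reusable building blocks that crossover is designed to exploit. The results are asymptotic, and we report no experiments. The algorithms of Theorems 2–4 use the value of $a$ and the reward ceiling $1$. Random exploration, or pruning exhausted subtrees, would cap the delay in part 2 of Theorem 1 at a polynomial. For $a=2$ we show only that the optimal budget lies between order $K$ and $K\,\mathrm{polylog}\,K$.

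## A The Optimal Path

Let $v_D,\dots,v_0$ be the path from the root to the best leaf, indexed by height, and let $X^*=x_{v_0}$. The variables $U_u=F(\xi_u)$ are uniform on $[0,1]$, and $b_v-b_u=b_vU_u^{1/a}$ for a child $u$ of $v$. Call a node *$B$-good* if its loss is at most $(B/K)^{1/a}$.

**Lemma 1.** *Let $1\le B=o(K)$ and let $K$ be large. The best leaf is $B$-good with probability at least $1-De^{-B/(2D^a)}$. The expected number of $B$-good nodes at depth $d$ is at most $B^d$.*

*Consequently, suppose that each node $v$ has some property with conditional probability $1-o(1)$ given $x_v$, uniformly in $v$ and in $x_v=O(K^{-1/a})$. Then w.h.p. every node of the optimal path has it.*

*Proof.* Descend from the root along smallest increments. Each of these exceeds $t=(B/K)^{1/a}/D$ with probability at most $e^{-KF(t)}\le e^{-B/(2D^a)}$. A $B$-good node at depth $d$ has all $d$ increments at most $(B/K)^{1/a}$, which has probability at most $(B/K)^d$. For the last claim, fix $B$, take a union bound over the $B$-good nodes, and let $K\to\infty$ and then $B\to\infty$. ∎

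## B UCB-extreme

Sample in advance the rollout path of every node, and condition on these paths. Until Section B.3 we assume (3). Put
$$\lambda=\sqrt L,\qquad\delta_h(n)=(\lambda/n)^{1/(ha)}.$$
For a node $v$ of height $h\ge1$, a real $n\in[1,K^h]$ and $\delta>0$, define an event $W_v(n,\delta)$ and regularity by induction on $h$.

- For $n\le K$, the event says that one of the first $\lceil n\rceil$ children $u$ has all $h$ increments at most $\delta$ on the path from $v$ through $u$ along the rollout of $u$.
- For $n>K$, it says that some regular child $u$ satisfies $\xi_u\le\delta$ and $W_u(n/K,\delta)$.
- The node $v$ is *regular* if $W_v(n,\delta_h(n))$ holds for every power of two $n\in[\lambda,K^h]$.

These events depend only on the increments below $v$, and are preserved when increments decrease. By Harris's inequality [19], two decreasing events of independent variables are nonnegatively correlated.

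**Lemma 2.** *There are constants $c_h,A_h>0$ such that the following hold for large $K$ and every node $v$ of height $h\ge1$.*

*(a) For $\delta\le1$ and $z=n\delta^{ha}$, we have $\mathbb P(W_v(n,\delta))\ge1-\exp(-c_h\min\{z,z^{1/h}\})$. In particular, $v$ is regular w.h.p.*

*(b) Let $h\ge2$, $\gamma=\gamma_h$ and $m=O(K^{h-1})$. Suppose a regular child $u$ has $T_u\le m$ and $b_v-b_u=O((\lambda/m)^\gamma)$. Then any child $w$ selected by (2) at that moment satisfies*
$$T_w\le2^{1/\gamma}m\qquad\text{and}\qquad T_w\le\Bigl(\frac{2c}{b_v-b_w}\Bigr)^{1/\gamma}\ln T_v.\tag{4}$$

*(c) If $W_v(n,\delta)$ holds with $\delta\le\delta_h(n)$, then $\hat Q_v\ge b_v-h\delta$ once $T_v\ge A_hn$.*

*Proof.* We use induction on $h$.

(a) For $n\le K$ the probability is at least $1-\exp(-nF(\delta)^h)$, and $F(\delta)\ge(\delta/2)^a$. For $n>K$ the children succeed independently. By Harris's inequality and induction, each succeeds with probability at least a constant times $\delta^a\min\{1,z/(K\delta^a)\}$. The sum of these probabilities is at least a constant times $\min\{K\delta^a,z\}$, and $K\delta^a\ge z^{1/h}$ because $n\le K^h$. Regularity therefore fails with probability $O(L)\exp(-c_h\lambda^{1/h})=o(1)$.

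(b) Apply (c) to $u$, with $n$ the largest power of two not exceeding $\min\{T_u/A_{h-1},K^{h-1}\}$. This gives $b_u-\hat Q_u=O(\delta_{h-1}(T_u))$. If there is no such $n\ge\lambda$, then $T_u=O(\lambda)$ and the bound is trivial. Since also $b_u-\hat Q_u\le1$, condition (3) yields $b_u-\hat Q_u=O((\lambda/T_u)^\gamma)$.

Whenever (2) is used, $\ln T_v\ge L$, while $\lambda=o(L)$. So the index of $u$ is at least $b_v+c(\ln T_v/m)^\gamma$. The index of $w$ is at most $b_w+2c(\ln T_v/T_w)^\gamma$. Comparing the two gives (4).

(c) For $n\le K$, the required leaf is evaluated within $\lceil n\rceil+1$ visits. For $n>K$, let $u$ be the child in the definition of $W_v$, and put $m=A_{h-1}n/K$. From $n\le K^h$ we get $\delta\le\delta_h(n)\le\delta_{h-1}(n/K)$. Hence $b_v-b_u\le\min\{1,\delta\}\le(\lambda K/n)^{\gamma_h}$. By (4), $u$ receives $m$ visits within $O(Km)=O(n)$ visits to $v$. Then $\hat Q_v\ge b_u-(h-1)\delta\ge b_v-h\delta$. ∎

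### B.1 Upper Bounds

By Lemma 1, w.h.p. the nodes $v_1,\dots,v_D$ are regular and $X^*\le(\lambda^{1/D}/K)^{1/a}$. By (3), the latter bound is at most $(\lambda/K^{h-1})^{\gamma_h}$ for $2\le h\le D$. So Lemma 2(b) applies to $v=v_h$ and $u=v_{h-1}$ for every $m=O(K^{h-1})$.

Put $m_1=K+1$, and $m_h=K^{\alpha_h}L^{3h}$ for $h\ge2$. Since $\alpha_h<h$ for $h\ge2$, we have $m_h=O(K^h)$. We claim that w.h.p. the best leaf is evaluated within $m_h$ visits to $v_h$. This is clear for $h=1$.

For $h\ge2$, let $m=m_{h-1}$ and $\beta=a\gamma_h\le1$. Until $v_{h-1}$ has received $m$ visits, the first bound in (4) gives $\ln T_{v_h}=O(L)$. As $b_{v_h}\ge1/2$, the two bounds together give
$$T_{v_h}\le O(L)\sum_{w\text{ child of }v_h}\min\{m,U_w^{-1/\beta}\}.$$
Under a fixed parent, each summand has mean $\int_0^m\min\{1,t^{-\beta}\}\,dt\le m^{1-\beta}(1+\ln m)$. By Markov's inequality and Lemma 1, the right side is w.h.p. at most $L^3Km^{1-\beta}\le m_h$. Thus $\tau\le m_D$ w.h.p.

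### B.2 Lower Bounds

Fix $\eta\in(0,1)$, and now put $m_h=K^{\alpha_h-\eta}$. Let $h\ge2$, $m=m_{h-1}$, $\gamma=\gamma_h$ and $\beta=a\gamma$.

Consider the regular children $u$ of a fixed node of height $h$ that satisfy $\xi_u\le m^{-\gamma}$. Their number is a sum of independent indicators with mean $(1+o(1))Km^{-\beta}$. This mean diverges, because $\beta(\alpha_{h-1}-\eta)<1$. By Lemma 1, w.h.p. $v_h$ has at least $Km^{-\beta}/2$ such children.

When $v_{h-1}$ is selected for the $\lceil m\rceil$-th time, Lemma 2(b) shows that each of them has more than $2^{-1-1/\gamma}m$ visits. At that moment
$$T_{v_h}=\Omega(Km^{1-\beta})=\Omega\bigl(K^{\alpha_h-(1-\beta)\eta}\bigr),$$
which exceeds $m_h$. So $T_{v_h}<m_h$ implies $T_{v_{h-1}}<m_{h-1}$.

Before iteration $m_D$, the node $v_1$ therefore has fewer than $K^{1-\eta}$ visits. Every leaf evaluated below it is one of its first $K^{1-\eta}$ children, or the end of the rollout of one of $v_1,\dots,v_D$. For a fixed node of height one, this is a fixed set of $o(K)$ children, and it contains the best child with probability $o(1)$. By Lemma 1, $\tau\ge m_D$ w.h.p. This proves part 1 of Theorem 1.

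### B.3 Failure of the Condition

Suppose $\gamma=\gamma_h>1/((h-1)a)$ for some $h\ge2$. Choose $\sigma$ with
$$\frac1{(h-1)a}<\sigma<\min\Bigl\{\gamma,\frac2{(h-1)a}\Bigr\},$$
and put $n=\lfloor K^{1/4}\rfloor$, $\Delta=n^{-\sigma}$, $v=v_h$ and $u=v_{h-1}$.

While a node has at most $n$ visits, the leaves evaluated below it lie in a fixed set of size at most $n+D$. Since $(n+D)(4\Delta)^{(h-1)a}\to0$, Lemma 1 shows that w.h.p. all these leaves below $u$ have reward at most $b_ve^{-4\Delta}$. None of them is the best leaf, because $\Delta\ge K^{-1/(2a)}$ and so $X^*<\Delta$ w.h.p.

On the other hand, $\sigma ha<4$ gives $K\Delta^{ha}\to\infty$. So w.h.p. the rollout of some child of $v$ has reward at least $b_ve^{-\Delta}$. Selecting $u$ when $T_u=n$ then requires
$$2c\,(\ln T_v/n)^\gamma\ge b_v(e^{-\Delta}-e^{-4\Delta})\ge\Delta.$$
This forces $\ln T_v=\Omega(n^{1-\sigma/\gamma})$ and proves part 2. ∎

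## C Finite Scores for Unvisited Actions

Put $\Lambda_h=L^{5h}$. Let $\epsilon_v(n)$ be the value of $(1-\hat Q_v)^a$ after $n$ visits to $v$. This sequence depends only on the values and rollouts in the subtree of $v$, and is defined for all $n\ge1$.

A node of height $h$ first takes its children one at a time. It stays with a child $u$ until the first $n$ with $\epsilon_u(n)>\Lambda_h/n$. Call these visits the *run* of $u$. Since $\epsilon_u(n)\ge(1-b_u)^a\ge U_u$, the run has length at most $2\Lambda_h/U_u$.

Let $\mathcal K$ consist of $K$ and the powers of two below $K$. For $k\in\mathcal K$, Markov's inequality applied to $\sum_{i\le k}\min\{1/U_i,kL^3\}$ gives
$$\mathbb P\Bigl(\sum_{i\le k}1/U_i>kL^3/3\Bigr)=O(L^{-2}).$$
Hence each node $v$ of height $h\ge1$ satisfies w.h.p.:
$$\text{for all }k\in\mathcal K,\text{ the first }k\text{ runs end within }k\Lambda_hL^3\text{ visits to }v.\tag{5}$$

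Put $p_v=x_v^a+L/K$. Call a node $v$ of height $h$ *sound* if
$$\epsilon_v(n)\le\max\{C_hp_v,\ \Lambda_{h+1}/n\}\qquad\text{for all }n\ge1.$$
We show by induction that, for suitable constants $C_h$, a node is sound w.h.p., uniformly in $x_v$. Leaves are sound with $C_0=1$.

Let $h\ge1$. For each $k\in\mathcal K$ with $k\ge L$, one of the first $k$ children is sound and has $\xi_u^a\le L/k$, except with probability $e^{-\Omega(L)}$. The run of such a child can end only with $\epsilon_u\le C_{h-1}p_u=O(p_v+L/k)$. For $n>\Lambda_{h+1}$, take the largest $k\in\mathcal K$ with $k\Lambda_hL^3\le n$. Then $k\ge L$, and (5) gives
$$\epsilon_v(n)=O(p_v+\Lambda_hL^4/n).$$
This implies the required bound. For $n\le\Lambda_{h+1}$ the bound is trivial.

By Lemma 1, w.h.p. every internal $v_h$ is sound, satisfies (5), and has $p_{v_h}\le2L/K$. Then $\epsilon_{v_h}(n)\le\Lambda_{h+1}/n$ for all $n\le K\Lambda_hL^3$. For $h<D$, the run of $v_h$ therefore contains the complete runs of all its children. So the best leaf is evaluated before the root completes its $K$ runs, which takes at most $K\Lambda_DL^3$ iterations. This proves Theorem 2. ∎

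## D Optimal Recovery for $a<2$

In this appendix $1\le a<2$. Write
$$j(x)=a\ln(1/x),\qquad\nu(dt)=at^{a-1}dt,\qquad g(r)=r\ln r-r+1,$$
so that $0\le g(r)\le(r-1)^2$. The likelihood ratio of $x+\xi$ to $\xi$ is
$$r_x(w)=e^x\Bigl(1-\frac{e^x-1}{e^w-1}\Bigr)^{a-1}\mathbf 1\{w>x\},$$
and their relative entropy is $k(x)=\int g(r_x)f$.

**Lemma 3.**

*(a) For $x\le1/2$ and $x\le y\le1$, we have $|r_x-1|\le1$ everywhere, $r_x\ge1-x/y$ on $(y,\infty)$, and $\int_y^\infty(r_x-1)^2f=O(x^2y^{a-2})$.*

*(b) As $x\to0$, $k(x)\sim\kappa x^a$.*

*(c) For each $\kappa'<\kappa$ there is a continuous, nonincreasing, compactly supported $\psi\ge0$ on $[0,\infty)$ with*
$$\int(1-e^{-\psi})\,d\nu-\int\psi(1+t)\,\nu(dt)>\kappa'.$$

*Proof.* For $w>x$, convexity gives $(e^x-1)/(e^w-1)\le x/w$. Hence $1-x/w\le r_x(w)\le1+2x$, which proves (a).

As $x\to0$, $r_x(xt)\to r(t)=(1-1/t)^{a-1}\mathbf 1\{t>1\}$. Dominated convergence on bounded ranges of $t$, with (a) for the tail, gives $k(x)/x^a\to\int g(r)\,d\nu$. This integral equals $1$ if $a=1$. If $a>1$, then
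$$\int_0^{V+1}g(r)\,d\nu=(V+1)^a-V^a-(a-1)\int_0^Vau^{a-1}\ln(1+1/u)\,du.$$
Integration by parts turns the last integral into
$$V^a\ln(1+1/V)+\frac{V^{a-1}}{a-1}-\int_0^V\frac{u^{a-2}}{1+u}\,du=\frac{aV^{a-1}}{a-1}-\frac{\pi}{\sin\pi(a-1)}+o(1)$$
as $V\to\infty$. Since $(V+1)^a-V^a=aV^{a-1}+o(1)$, this proves (b).

The left side of (c) equals $\int(1-e^{-\psi}-r\psi)\,d\nu$. The integrand increases from $0$ to $g(r)$ as $\psi$ increases from $0$ to $-\ln r$. Let admissible functions $\psi$ increase to $-\ln r$, and use monotone convergence. ∎

### D.1 Upper Bounds

Fix $0<\kappa'<\kappa$ and $\rho>1$. Take $\psi$ from Lemma 3(c), vanishing on $[R,\infty]$ with $R\ge2$. Put $\mu=\int\psi(1+t)\,\nu(dt)$, and define $\eta>0$ by $\int(1-e^{-\psi})\,d\nu=\mu+\kappa'+5\eta$. Let
$$\Lambda=\ell/\kappa',\qquad\delta_*=(\ell^{a+2}/K)^{1/a}.$$
We use three mutually recursive procedures, with a precision $\delta$ satisfying $\delta_*\le\delta=O(1/\ell)$.

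- **Test$(v,s,\lambda)$.** Take $n=\lceil\lambda s^{-a}\rceil$ fresh children $u$ and compute $Y_u=\text{Probe}(u,Rs)$. Return $(ns^a)^{-1}\sum_u\psi(Y_u/s)$.
- **Screen$(v,\delta)$.** Go through the grid $s=\rho^{-i}/\ell$, $i=0,1,\dots$, while $s\ge\ell\delta$. At each scale run the pilot Test$(v,s,\sqrt\ell)$. If it returns at most $\mu+\eta$, run the main Test$(v,s,\Lambda)$. If that returns at most $\mu+3\eta$, discard $v$ and stop.
- **Probe$(v,\delta)$.** If $v$ is a leaf, evaluate it and return its loss. Otherwise run Screen$(v,\delta)$, and return $\infty$ if $v$ is discarded. If it survives, return the minimum of Probe$(u,2\delta)$ over $\lceil\ell^{a+1}\delta^{-a}\rceil$ fresh children.

A child is *fresh* if the current call on $v$ has not yet used it. A call needs $O(K/\ell)$ children, so they do not run out. Recursive calls stay in the stated range of precisions.

**Lemma 4.** *For a node $v$ of height $h$, the following hold uniformly in $\delta$.*

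*(a) Probe returns at least $x_v$. Given any $x_v\le\delta$, w.h.p. $v$ survives and Probe returns $x_v+O(\delta/\ell)$.*

*(b) If $x_v=z+\xi$ with $z\ge0$ and $\xi\sim F$, the expected number of evaluations made by Probe is at most*
$$C_h(\delta)=\frac{(\rho^a\Lambda\,j(\delta))^h}{h!}+o\bigl((L\ell)^h\bigr),$$
*where the error term does not depend on $z$ or $\delta$.*

*(c) For $h\ge1$ and any given $x_v$, Screen$(v,\delta_*)$ has expected cost $O(K(L\ell)^{h-1})$. It always discards $v$ if $x_v>R\rho\ell\delta_*$.*

*Proof.* The case $h=0$ is trivial. Let $h\ge1$ and use induction.

(a) The first claim is immediate. Suppose $x_v\le\delta\le s/\ell$. A child with $\xi_u\le(R-1/\ell)s$ has $x_u\le Rs$, so w.h.p. $Y_u/s=\xi_u/s+o(1)$. Hence
$$\mathbb E\bigl[1-e^{-\psi(Y_u/s)}\bigr]\ge(\mu+\kappa'+4\eta)s^a.$$
By Chernoff's bound, a main test discards $v$ with probability at most $e^{-\Lambda(\kappa'+\eta)}=o(1/L)$. There are $O(L)$ scales, so $v$ survives w.h.p. In the last step of Probe, w.h.p. some child has $\xi_u\le\delta/\ell$. Apply the induction hypothesis to the first such child.

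(b), (c) If the grid is empty, then $\delta>\ell^{-2}$ and the expected cost is $\ell^{O(1)}L^{h-1}$. Otherwise condition on $x_v=x$.

The pilot and the main test at scale $s$ have the same mean, which is at most $\int\psi(x/s+t)\,\nu(dt)$. Their variances are $O(1/\lambda)=o(1)$. Chebyshev's inequality gives two facts, uniformly in $x$ and $s$.

- The probability that the main test is run and fails to discard is $o(1)$. Indeed, if the mean is at least $\mu+2\eta$, the main test is w.h.p. not run. Otherwise it w.h.p. discards.
- If $s\le x$, the mean is at most $\mu$, so $v$ is discarded w.h.p.

If $s\le x/R$, both tests return $0$ and $v$ is certainly discarded. This proves the last claim of (c), for any $\delta$ with a nonempty grid.

Let $\bar s$ be the largest grid point at most $x$, or the smallest grid point if there is none. Only $O(1)$ scales below $\bar s$ can be reached, and only with probability $o(1)$. Test sizes grow geometrically. So the pilots and the main tests that fail to discard use $o(\Lambda\bar s^{-a})$ children in expectation, and Screen as a whole uses at most $(1+o(1))\Lambda\bar s^{-a}$.

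Each child is fresh and is probed with precision parameter at least $\bar s/\rho$. Also $\bar s\ge\bar x:=\min\{1/\ell,\max\{x/\rho,\delta\}\}$. The expected cost of Screen is therefore at most
$$(1+o(1))\,\Lambda\,\bar x^{-a}\,C_{h-1}(\bar x/\rho).$$
This proves (c).

The bound is nonincreasing in $x$, so for (b) we may take $z=0$ and integrate against $f(x)\le ax^{a-1}$. With $i=j(x)$, the range $\rho\delta\le x\le\rho/\ell$ contributes at most
$$\rho^a\Lambda\int_0^{j(\delta)}\frac{(\rho^a\Lambda i)^{h-1}}{(h-1)!}\,di+o\bigl((L\ell)^h\bigr).$$
The two other ranges contribute $\ell^{O(1)}L^{h-1}$. So does the last step of Probe, which is reached with probability $O((\ell\delta)^a)$. ∎

**Proof of Theorem 3, attainability.** Define Search$(v)$ as follows. At height one, evaluate all children. At greater heights, run Screen$(u,\delta_*)$ from scratch on each child $u$, and call Search on the survivors.

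Fix $0<\theta'<\min\{\theta,1\}$. Run Search at the root with two changes: use only its first $\lfloor\theta'K\rfloor$ children, and discard any of these whose screening reaches $KL^{D-3/2}$ evaluations.

By Lemma 4(c), this cutoff occurs with probability $o(1)$, whatever the loss of the child. By Lemmas 1 and 4(a), w.h.p. no node of the optimal path would be discarded. By symmetry, the best leaf is thus found with probability $\theta'-o(1)$.

The screening costs at the root are independent, are bounded by $o(T^*)$, and have means at most $C_{D-1}(\delta_*)$. Their sum has variance $o((T^*)^2)$, so w.h.p. it is at most
$$\bigl(\theta'(\rho^a\kappa/\kappa')^{D-1}+o(1)\bigr)T^*.$$

Every other call of Search is at a node with $x_v\le R\rho\ell\delta_*$. The expected number of such nodes is $\ell^{O(1)}$. Charge each of them, whether called or not, for screening or evaluating its children. Given $x_v$, the expected charge is $O(K(L\ell)^{D-2})$. The total is $o(T^*)$ w.h.p.

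For $\rho$ near $1$ and $\kappa'$ near $\kappa$, the algorithm therefore finishes w.h.p. within $\theta T^*$ evaluations, and we stop it there otherwise. Hence $\liminf\mathrm{Rec}_K(\theta T^*)\ge\min\{\theta,1\}$. ∎

### D.2 Lower Bounds

A *strategy* on a subtree deterministically evaluates distinct leaves and then stops. Let $N$ be its number of evaluations. Let $\mathbb P_w$ be the law of its transcript when the root of the subtree has loss $w$. All estimates below are uniform over strategies and over $K$.

**Splitting over children.** The subtrees of different children are independent, so the likelihood ratio of $\mathbb P_x$ to $\mathbb P_0$ has one factor per child. Fix the leaf losses outside the subtree of a child $u$. The evaluations in that subtree then form a strategy, and whether it evaluates anything at all is already determined. The loss of $u$ has density $r_xf$ under $\mathbb P_x$ and $f$ under $\mathbb P_0$. Let $\mathbb Q^u_x$ and $\mathbb Q^u_0$ be the resulting laws of its transcript. Taking the conditional expectation of the logarithm of each factor gives
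$$\mathrm{KL}(\mathbb P_x\Vert\mathbb P_0)=\sum_u\mathbb E_x\,\mathrm{KL}(\mathbb Q^u_x\Vert\mathbb Q^u_0).\tag{6}$$
Each divergence on the right is at most $k(x)$, and is zero if $u$ is not entered. By translation and Pinsker's inequality, at every height $h\ge1$ the laws of the first $n$ evaluations satisfy
$$\mathrm{TV}_n(\mathbb P_w,\mathbb P_{w'})=O\bigl(\sqrt{n|w-w'|^a}\bigr)\qquad\text{as }|w-w'|\to0.\tag{7}$$

For $x\to0$, write $j=j(x)$ and
$$M_h(x)=\frac{(j\ln j/\kappa)^h}{h!},\qquad n=e^{j-\sqrt j},\qquad y=xe^{j^{1/3}},\qquad q=\mathbb P_0(N>n).$$
"The first $n$ evaluations" means the first $\lfloor n\rfloor$, or all of them if there are fewer. These determine whether $N>n$. By (7),
$$\varepsilon:=\sup_{w,w'\in[0,y]}\mathrm{TV}_n(\mathbb P_w,\mathbb P_{w'})\le e^{-\sqrt j/3}.\tag{8}$$

The next lemma alternates between two bounds. The first limits the information gained per evaluation. The second gives the cost of not abandoning a perfect node.

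**Lemma 5.** *For $1\le h\le D$ and every strategy on a subtree of height $h$, as $x\to0$,*
$$\mathrm{KL}(\mathbb P_x\Vert\mathbb P_0)\le(1+o(1))\frac{\kappa x^a}{M_{h-1}(x)}\,\mathbb E_xN,\tag{9}$$
$$q\le j^{-2D}+\frac{1+o(1)}{M_h(x)}\int_y^\infty(\mathbb E_wN)\,f(w)\,dw.\tag{10}$$

*Proof.* For $h=1$, (9) follows from (6) and Lemma 3(b).

*Step 1: (9) at height $h$ implies (10) at height $h$.* We may assume $q\ge j^{-2D}$. Put
$$\omega=\ln^2j,\qquad S(t)=\mathbb P_0(N>e^t),\qquad H(i)=\ln\frac{S(i-\omega)}{S(i+\omega)},$$
and let $I=[j/\ln j,\ j-2\sqrt j]$. The function $S$ is nonincreasing and is at least $q$ for $t\le j-\sqrt j$. Hence $\int_IH\le2\omega\ln(1/q)=O(\ln^3j)$. So the set $I'$ of $i\in I$ with $H(i)\le(\ln^4j)/j$ covers all of $[0,j]$ except measure $o(j)$.

Take $i\in I'$. Let $w=e^{-i/a}$, $S=S(i-\omega)\ge q$ and $E=\{e^{i-\omega}<N\le e^{i+\omega}\}$. Then $\mathbb P_0(E)\le S(\ln^4j)/j$. By (7),
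$$\mathbb P_w(N>e^{i-\omega})\ge S-O(e^{-\omega/2})=(1-o(1))S.$$
We claim that
$$\mathbb E_wN\ge(1-o(1))\,q\,e^i\,\frac{\ln j}{\kappa}\,M_{h-1}(w).\tag{11}$$
If $\mathbb P_w(N>e^{i+\omega})\ge q/j$, this holds because $e^\omega$ exceeds every power of $j$. Otherwise $\mathbb P_w(E)\ge(1-o(1))S$, and data processing gives
$$\mathrm{KL}(\mathbb P_w\Vert\mathbb P_0)\ge\mathbb P_w(E)\Bigl(\ln\frac{\mathbb P_w(E)}{\mathbb P_0(E)}-1\Bigr)\ge(1-o(1))\,q\ln j.$$
Now (9), applied at $w$, yields (11).

Uniformly on $I$, the measure $f(w)\,dw$ becomes $(1+o(1))e^{-i}\,di$, and $\ln i\sim\ln j$. Integrating (11) gives
$$\int_y^\infty(\mathbb E_wN)f\ge(1-o(1))\,q\Bigl(\frac{\ln j}{\kappa}\Bigr)^h\int_{I'}\frac{i^{h-1}}{(h-1)!}\,di=(1-o(1))\,qM_h(x).$$

*Step 2: (10) at height $h$ implies (9) at height $h+1$.* Consider a strategy at height $h$ with $N\ge1$. Put $\mathbb Q_0=\int\mathbb P_wf(w)\,dw$ and $\mathbb Q_x=\int\mathbb P_wr_x(w)f(w)\,dw$. By (6), it suffices to prove
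$$\mathrm{KL}(\mathbb Q_x\Vert\mathbb Q_0)\le(1+o(1))\frac{\kappa x^a}{M_h(x)}\,\mathbb E_{\mathbb Q_x}N.\tag{12}$$

Let $Z$ be the transcript of the first $n$ evaluations. Let $\bar r=\mathbb E[r_x(w)\mid Z]$ and $\chi=\mathbb E(\bar r-1)^2$, where $w$ has density $f$. Revealing $w$ on the event $\{N>n\}$ can only increase the divergence. The likelihood ratio then equals $r_x(w)$ on that event and $\bar r$ off it. By (8) and Lemma 3(a),
$$\mathrm{KL}(\mathbb Q_x\Vert\mathbb Q_0)\le\chi+\int g(r_x)\,\mathbb P_w(N>n)f\le\chi+(q+\varepsilon)k(x)+O(x^2y^{a-2}).\tag{13}$$

To bound $\chi$, put $\varphi(w)=\mathbb E_w[\bar r-1]$. Then $\chi=\int(r_x-1)\varphi f$ and $\int\varphi^2f\le\chi$. Let $\tilde\varphi$ and $\tilde r$ be obtained from $\varphi$ and $r_x$ by replacing them on $[0,y]$ with their $f$-averages there. By (8), $|\varphi-\tilde\varphi|\le2\varepsilon$. Jensen's inequality and Cauchy–Schwarz give
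$$\chi\le\int(\tilde r-1)\tilde\varphi f+2\varepsilon y^a\le\sqrt{\chi\tilde\chi}+2\varepsilon y^a,$$
where
$$\tilde\chi=\int(\tilde r-1)^2f=\frac{(F(y)-F(y-x))^2}{F(y)}+\int_y^\infty(r_x-1)^2f=O(x^2y^{a-2}).$$
Hence $\chi\le\tilde\chi+4\varepsilon y^a$.

Because $a<2$, both $x^2y^{a-2}$ and $\varepsilon y^a$ are at most $x^ae^{-\Omega(j^{1/3})}$. So (13) is at most $(1+o(1))\kappa x^a(q+j^{-2D})$. Now apply (10). On $(y,\infty)$ we have $f\le(1+o(1))r_xf$. Also $j^{-2D}=o(1/M_h(x))$ and $N\ge1$. Together these give (12). ∎

**Proof of Theorem 3, converse.** By conditioning on its randomness, we may take the algorithm to be deterministic, and we may assume it repeats no evaluation. Let $T$ be its budget. Choose $x^a=\ell/K$. Then $X^*\le x$ w.h.p., and $KM_{D-1}(x)\sim T^*$.

For a child $u$ of the root, let $N_u$ be the number of evaluations below $u$. Let $X_u$ be the least leaf loss below $u$, with continuous distribution function $\Pi$. Put
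$$z_u=\min\{x,\ \min_{u'\ne u}X_{u'}\},$$
and let $G_u$ be the event that a leaf below $u$ of loss at most $z_u$ is evaluated. The recovery probability is at most $o(1)+\sum_u\mathbb P(G_u)$.

Condition on the subtrees of the other children. This fixes $z_u$ and a strategy below $u$. Let the loss of $u$ be $w\le x$, as otherwise $G_u$ is impossible.

The first $n$ evaluations enter at most $n$ children of $u$. The probability that one of these has increment at most $x$ is at most $nx^a=e^{-\sqrt j}$. If none has, then $G_u$ requires both $N_u>n$ and a leaf of loss at most $z_u$ in a subtree not yet entered. Given the first $n$ evaluations, those subtrees still have their original law. Therefore
$$\mathbb P_w(G_u)\le e^{-\sqrt j}+(q+\varepsilon)\,\mathbb P_w(X_u\le z_u).$$

Integrate over $w\le x$, apply (10), and average over the other subtrees. Since $\Pi(z_u)\le x^a$,
$$\mathbb P(G_u)\le O(x^aj^{-2D})+\frac{1+o(1)}{M_{D-1}(x)}\,\mathbb E\bigl[N_u\mathbf 1\{\xi_u>y\}\,\Pi(z_u)\bigr].$$
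On $\{\xi_u>y\}$ we have $X_u>x$, so $z_u=\min\{x,X^*\}\le X^*$. Moreover $\sum_uN_u\le T$, and $\Pi(X^*)$ is the minimum of $K$ independent uniform variables. Summing over $u$ gives
$$\mathrm{Rec}_K(T)\le o(1)+\frac{(1+o(1))\,T}{(K+1)M_{D-1}(x)}=o(1)+(1+o(1))\frac{T}{T^*}.$$
This completes the proof of Theorem 3. ∎

## E Optimal Recovery for $a>2$

Fix $B\ge1$ and put $\delta=(B/K)^{1/a}$.

**Upper Bounds.** Consider the rewards of rollouts from a node $v$ of height $h$ through distinct children, each divided by $(\mathbb Ee^{-\xi})^h$. Given $b_v$, they are independent and bounded, with mean $b_v$.

Use Search from Section D.1 on the whole tree, with the following screening in place of Screen. For $i=1,2,\dots$, while $s_i=2^{-i}\ge4\delta$, average $\lceil C4^i(i+B)\rceil$ such rollouts through fresh children. Discard the node if the average is below $1-s_i/2$. This uses $O(K^{2/a}L)=o(K)$ children.

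For a large constant $C$, Hoeffding's inequality bounds two errors in round $i$ by $2^{-a(i+B)}$ each: discarding a node with $1-b_v\le s_i/4$, and keeping a node with $1-b_v\ge s_i$. A $B$-good node is thus discarded with probability at most $2^{-B}$.

Since $1-b_u\ge U_u^{1/a}$, a child passes round $i$ with probability at most $2\cdot2^{-ai}$, whatever the value of its parent. As $a>2$, screening all children of a node costs $O(BK)$ and leaves $O(B)$ survivors in expectation, with constants independent of $B$.

Abandon a call of Search if its screening costs more than $B^{D+1}K$ or leaves more than $B^{D+1}$ survivors. The total cost is then at most $K$ times a constant depending on $B$. By Markov's inequality and a union bound over the $B$-good internal nodes, the failure probability is at most
$$De^{-B/(2D^a)}+O(B^{D-1})\,(B^{-D}+2^{-B}).$$
This tends to $0$ as $B\to\infty$.

**Lower Bounds.** This part holds for every $a\ge1$. An algorithm with budget $\theta K$ enters at most $\theta K$ children of the root. Each is $B$-good with conditional probability at most $B/K$ when first entered. By Lemma 1,
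$$\mathrm{Rec}_K(\theta K)\le De^{-B/(2D^a)}+\theta B.$$
Taking $B=\theta^{-1/2}$ and letting $\theta\to0$ completes the proof of Theorem 4. ∎
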